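# CONNECTED COVERS AND MINIMAX RATES FOR REGRESSION FROM BIASED SAMPLES WITH DIFFERENT DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m(x)=E(Y|X=x)$, $x\in[0,1]^d$, is to be estimated at a point from several selection-biased samples, each with its own unknown covariate distribution. We assume that $m$ is $\alpha$-Hölder, that the conditional density of $Y$ is $\beta$-Hölder in $x$ with $\beta\le\alpha$, and that the densities are bounded above and below. The weight functions satisfy a moment condition, and their supports may jump across the faces of finitely many boxes. For sample sizes of arbitrary polynomial orders, we give a minimax lower bound whose exponent is an explicit max-min over the subcollections of the data that satisfy Vardi's support and connectedness conditions on their own. A local polynomial estimator with spanning tree weights attains the bound if $\beta\le1$ or $d(1/\beta-1/\alpha)\le2$, and hence always when $d\le2$. For comparable sample sizes and away from jumps, this rate depends on the selection scheme only through the size of the smallest such subcollection. At a jump, $m$ can be estimable even though no two samples overlap.

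**Key words and phrases:** Design adaptation, graph connectedness, local polynomials, matching, minimax rate, selection-biased sample.

## 1. Introduction

Let $Y$ be a real response and $X\in[0,1]^d$ a covariate. Write $f(y|x)$ for the conditional density of $Y$ with respect to a probability measure $\mu$, and $m(x)=\int yf(y|x)d\mu(y)$. We observe $s$ independent samples of total size $N$. The $i$th consists of $n_i$ independent pairs with density

$$g_i(y,x)=\frac{a_i(x)\,w_i(y,x)}{W_i}\,f(y|x),\tag{1.1}$$

where $w_i\ge0$ is known, $a_i>0$ is unknown, and $W_i$ is a normalizing constant.

When $a_1=\cdots=a_s$, this is the biased sampling model of Vardi (1985) and Gill, Vardi and Wellner (1988). Wu (2000) fitted local polynomials to Vardi's nonparametric maximum likelihood (NPML) estimator in that model. He obtained the same rates as for direct data under Vardi's two conditions: the supports of the weights cover the population, and their overlap graph is connected. Efromovich (2004) determined the sharp constant for density estimation from one biased sample, and Clémençon and Laforgue (2019) treated empirical risk minimization with several. In these results the selection scheme affects only constants.

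A main attraction of local polynomials is that they adapt to the design (Fan (1992)). With several biased samples it is natural to ask whether each sample may have a design of its own. Studies that select on the response by known rules seldom recruit from the same covariate population, and the factors $a_i$ allow for this. If $s=1$, the factor is absorbed into the covariate density. If $s\ge2$, the NPML estimator can be inconsistent (Section 5).

In this article we show that Vardi's conditions then govern the rate of convergence. Suppose that $m$ is $\alpha$-Hölder, $f(y|\cdot)$ is $\beta$-Hölder with $\beta\le\alpha$, $f$ and the $a_i$ are bounded above and below, and the weights satisfy a moment condition. In the simplest case the supports do not vary with $x$ and all $n_i$ are of order $N$. Let $k$ be the smallest number of samples that satisfy Vardi's conditions by themselves. Then the minimax root mean squared error at a point is of order

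$$N^{-\alpha/(2\alpha+d)}+N^{-k/\{2+d/\alpha+(k-1)d/\beta\}}.\tag{1.2}$$

Our main result extends (1.2) to sample sizes of different orders and to supports that jump across the faces of boxes. The whole family of admissible subcollections then enters, together with the dimensions of the faces on which they meet. The lower bound holds for all $\beta\le\alpha$ and $d$. The matching upper bound requires $\beta\le1$ or $d(1/\beta-1/\alpha)\le2$. This is automatic for $d\le2$, and in the local linear range $\alpha\le2$ for $d\le4$.

The closest earlier results concern a smooth difference of two rough regression functions. Gao and Han (2020) obtained the exponent that appears in (1.2) for $k=2$ by keeping only well matched pairs. Their result is for $L_1$ loss and $\alpha\le1$, holds up to logarithms, and allows the designs to vanish. Kennedy, Balakrishnan, Robins and Wasserman (2024) and Hou and Li (2026) study the pointwise problem. Here $m$ is a nonlinear function of the observable conditional laws, and many different subcollections may determine it. We therefore need an unbiased estimating equation for each of them, and a prior that hides $m$ from all the other subcollections at once.

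Section 2 constructs the estimators, and Section 3 gives their risk and the lower bound. Section 4 chooses the tuning parameters and derives the minimax rates. Section 5 compares other estimators. The longer proofs are in the appendices.

## 2. Estimation Methods

### 2.1. Pieces and connected covers

We impose two conditions on the known part of the model.

**C1:** $\mu$ has a finite mean and is not a point mass. Apart from boundaries of boxes, each set $\{w_i>0\}$ is a finite union of products $S\times\mathcal X$. Here $\mu(S)>0$, and $\mathcal X\subset[0,1]^d$ is a closed axis-parallel box with nonempty interior. The boxes of one sample have disjoint interiors.

We call these products *pieces* and list those of all samples as $S_j\times\mathcal X_j$. A piece inherits the symbols of its sample, so we write $w_j$, $a_j$ and $n_j$. A sample whose support does not vary with $x$ is a single piece.

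**C2:** For each piece, $\int_{S_j}\{w_j(y,x)+(1+y^2)/w_j(y,x)\}d\mu(y)$ is bounded over the interior of $\mathcal X_j$.

Fix $x_0\in[0,1]^d$. A piece is *active* if $x_0\in\mathcal X_j$. A set $I$ of active pieces is a *connected cover* if

- $\mu(\bigcup_{j\in I}S_j)=1$, and
- the graph on $I$ that joins $j$ and $l$ when $\mu(S_j\cap S_l)>0$ is connected.

Any other set of active pieces, including the empty set, is *deficient*. Every $S_j$ overlaps some member of a cover. Hence supersets of connected covers are connected covers, and subsets of deficient sets are deficient. Put

$$\mathcal X_I=\bigcap_{j\in I}\mathcal X_j,\qquad d_I=\dim\mathcal X_I,\qquad d_\emptyset=d.$$

Thus $d_I<d$ when $I$ uses pieces from opposite sides of a jump.

### 2.2. Spanning tree weights

Let $I$ be a connected cover and $\mathcal T$ a spanning tree of its graph. Choose disjoint sets $S_j^*\subset S_j$, $j\in I$, with the same union as the $S_j$. For $l\ne j$, let $O_{lj}=S_l\cap S_{l'}$, where $l'$ follows $l$ on the path in $\mathcal T$ from $l$ to $j$. Write $F(v)=\int v\,dF$. For signed measures $F_j$, $j\in I$, define

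$$T(v;(F_j))=\sum_{j\in I}F_j(v1_{S_j^*})\prod_{l\in I\setminus\{j\}}F_l(O_{lj}).\tag{2.1}$$

**Lemma 2.1.** *Let $F$ be a probability measure equivalent to $\mu$, and $F_j=F(\cdot|S_j)$. For every $F$-integrable $v$,*

$$T(v;(F_j))=\Gamma(F)F(v),\qquad \Gamma(F)=\frac{\prod_{\{l,l'\}\in\mathcal T}F(S_l\cap S_{l'})}{\prod_{j\in I}F(S_j)}.$$

**Proof.** For fixed $j$, the map $l\mapsto\{l,l'\}$ is a bijection from $I\setminus\{j\}$ onto the edges of $\mathcal T$. So the $j$th term of (2.1) is $\Gamma(F)F(v1_{S_j^*})$. Summing over $j$ gives the result. ∎

**Remark 2.1.** The form $T$ is linear in each $F_j$. Suppose that one response $Y_j$ is drawn independently from each piece of $I$ at a common covariate value $x$, and let $\widehat F_j$ put mass $1/w_j(Y_j,x)$ at $Y_j$. Then $T(y-m(x);(\widehat F_j))$ has mean exactly zero, although no normalizing constant has been estimated. Clearing denominators within matched sets is the idea of Mantel and Haenszel (1959). The sum over roots resembles the Markov chain tree theorem (Anantharam and Tsoucas (1989)).

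### 2.3. Local polynomials on matched units

Let $p=\lceil\alpha\rceil-1$, and let $q$ be the dimension of the space of polynomials on $R^d$ of degree at most $\lceil\beta\rceil-1$. Fix disjoint closed subcubes $\Delta_1,\ldots,\Delta_q$ of $[0,1]^d$ such that interpolation from this space is uniquely solvable for any choice of one node in each. Small cubes around one such set of nodes will do. If $\beta\le1$, then $q=1$ and we take $\Delta_1=[0,1]^d$.

The estimator depends on a connected cover $I$, a bandwidth $h$, and integers $K>p$ and $R\ge1$. Put $\varepsilon=h/K$.

*Cells.* Take a $d_I$-dimensional cube of side $h$ in $\mathcal X_I$ that contains $x_0$. Divide it into $K^{d_I}$ cells $Q$ of side $\varepsilon$, with centers $x_Q$. If $d_I=0$, the only cell is $\{x_0\}$. For $j\in I$, extend $Q$ in the remaining coordinates to a $d$-dimensional cube $Q_j\subset\mathcal X_j$ of side $\varepsilon$.

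*Units.* Keep the first $\min(n_i,n_i')$ observations of sample $i$, where the $n_i'$ are independent Poisson variables with means $n_i/2$. Assign each retained observation at random to one of $R$ groups. A *unit* $u$ is a pair consisting of a cell $Q$ and a group. It is *complete* if, for each $j\in I$, the group has an observation of piece $j$ in each of the $q$ subcubes of $Q_j$ that correspond to $\Delta_1,\ldots,\Delta_q$.

In a complete unit, pick one such observation $(Y_{jl},X_{jl})$ at random from each subcube. Let $\ell_{j1},\ldots,\ell_{jq}$ be the weights that interpolate from $X_{j1},\ldots,X_{jq}$ to $x_Q$. Set

$$\widehat F_j(v)=\frac{\sum_{l=1}^q\ell_{jl}\,v(Y_{jl})}{\prod_{l=1}^qw_j(Y_{jl},X_{jl})},\qquad A_u=T(y;(\widehat F_j)),\qquad B_u=T(1;(\widehat F_j)).\tag{2.2}$$

For an incomplete unit set $A_u=B_u=0$.

*Fit.* Let $\mathbf z_u$ be the vector of monomials of degree at most $p$ in the $d_I$ free coordinates of $(x_Q-x_0)/h$, with first entry one. Solve

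$$\Big(\sum_uB_u\mathbf z_u\mathbf z_u^T\Big)\widehat{\mathbf b}=\sum_uA_u\mathbf z_u.\tag{2.3}$$

The estimator $\widehat m_I(x_0)$ is the first entry of $\widehat{\mathbf b}$, truncated at $\pm L\int|y|d\mu$, with $L$ as in C3 below. It is zero if the matrix is singular. The auxiliary randomization makes the analysis simple, and averaging over it can only reduce the risk.

## 3. Asymptotic Properties

For $\gamma>0$, let $\Sigma(\gamma,L)$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $1,\ldots,\lceil\gamma\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Fix $0<\beta\le\alpha$ and $L>1$.

**C3:** $(f,a_1,\ldots,a_s)$ belongs to the class $\mathcal P$ on which $m\in\Sigma(\alpha,L)$, $f(y|\cdot)\in\Sigma(\beta,L)$ for all $y$, and $f,a_1,\ldots,a_s$ take values in $[1/L,L]$.

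**C4:** $n_i\asymp N^{\nu_i}$ for constants $\nu_i\in(0,1]$.

No smoothness is required of $a_i$ or $w_i$. The letter $C$ denotes constants that do not depend on $N$, on the tuning parameters, or on the member of $\mathcal P$.

### 3.1. Risk of the matched estimators

**Theorem 3.1.** *Assume* C1–C3*, and let $I$ be a connected cover. For all sufficiently small $h$, all $K>p$ and all $R\ge1$,*

$$\sup_{\mathcal P}E\{\widehat m_I(x_0)-m(x_0)\}^2\le C\Big(h^{2\alpha}+\varepsilon^{2\beta}+\frac1{\mathcal N}+\sum_{i=1}^se^{-n_i/C}\Big),$$

*where $\mathcal N=RK^{d_I}\prod_{j\in I}\min(1,n_j\varepsilon^d/R)^q$.*

**Proof.** See Appendix A.

The first two terms are the squared biases from smoothing and from matching. The quantity $\mathcal N$ is the order of the expected number of complete units.

### 3.2. A lower bound for all estimators

Let $\mathcal R_N=\inf_{\widehat m}\sup_{\mathcal P}E\{\widehat m-m(x_0)\}^2$. When a connected cover exists, define

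$$\rho=\max_{I\text{ connected cover}}\ \ \min_{\emptyset\ne J\subset I}\ \frac{\sum_{j\in J}\nu_j}{2+d_I/\alpha+(d|J|-d_I)/\beta}.\tag{3.1}$$

**Theorem 3.2.** *Assume* C1–C4*.*

(a) *If there is no connected cover, then two members of $\mathcal P$ give the same $g_1,\ldots,g_s$ and different values of $m(x_0)$.*

(b) *Otherwise $\mathcal R_N\ge N^{-2\rho}/C$ for all large $N$.*

**Proof.** See Appendix B.

**Remark 3.1.** Each deficient set is blind to one direction in which $m$ can be moved. The prior splits a change of $m$ into random shares, one for each deficient set, and a piece sees only the shares of the sets that omit it. This allocation is the secret sharing scheme of Ito, Saito and Nishizeki (1989). The design factors are correlated with the shares so that nearby observations reveal almost nothing unless they form a connected cover. Further rounds of shares hide the nonlinear terms.

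Priors that correlate nuisance functions are used by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Kennedy et al. (2024). Moment matching under random design is used by Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

## 4. Bandwidth and Cover Choices

### 4.1. Ideal choices and minimax rates

Let $I$ attain the maximum in (3.1), put $r=N^{-\rho}$, and choose

$$h=r^{1/\alpha},\qquad K=\lceil r^{1/\alpha-1/\beta}\rceil+p,\qquad R=\Big\lceil\min_{j\in I}n_j\varepsilon^d\Big\rceil.\tag{4.1}$$

**Theorem 4.1.** *Assume* C1–C4*, that a connected cover exists, and that*

$$\beta\le1\quad\text{or}\quad d(1/\beta-1/\alpha)\le2.\tag{4.2}$$

*Then $\mathcal R_N\asymp N^{-2\rho}$, and $\widehat m_I(x_0)$ with the choices* (4.1) *attains this rate.*

**Proof.** We have $\varepsilon\asymp r^{1/\beta}$. By Theorems 3.1 and 3.2, it suffices to show $\mathcal N\ge r^{-2}/C$. The definition of $\rho$ gives

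$$r^2K^{d_I}\prod_{j\in J}(n_j\varepsilon^d)\ge1/C\qquad\text{for all }\emptyset\ne J\subset I.\tag{4.3}$$

Each $n_j\varepsilon^d$ has the order of a power of $N$. If none of these powers is negative, then $\mathcal N\asymp K^{d_I}\min_jn_j\varepsilon^d$, and (4.3) for a singleton suffices.

Otherwise let $J$ be the set of $j\in I$ with a negative power. Then $R=1$ for large $N$. Applying (4.3) to one member of $J$ gives $r^2K^{d_I}\to\infty$, that is, $d_I(1/\beta-1/\alpha)>2$. So (4.2) forces $\beta\le1$ and $q=1$. Hence $\mathcal N\asymp K^{d_I}\prod_{j\in J}n_j\varepsilon^d$, and (4.3) applies again. ∎

**Corollary 4.1.** *Assume* C1–C3 *and $n_i\asymp N$. Suppose that connected covers exist and all have $d_I=d$; the latter holds if $x_0$ is on the boundary of no box. Let $k$ be their smallest size. Then*

$$\rho=\min\Big\{\frac{\alpha}{2\alpha+d},\ \frac{k}{2+d/\alpha+(k-1)d/\beta}\Big\}.\tag{4.4}$$

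*Whether or not* (4.2) *holds, the direct data rate $\mathcal R_N\asymp N^{-2\alpha/(2\alpha+d)}$ holds if and only if $k=1$ or $\beta\ge\alpha d/(2\alpha+d)$.*

**Proof.** The function $l\mapsto l/\{2+d/\alpha+(l-1)d/\beta\}$ is nondecreasing if $\beta\ge\alpha d/(2\alpha+d)$, and strictly decreasing otherwise. This gives (4.4). Necessity follows from Theorem 3.2(b).

The inequality $\beta\ge\alpha d/(2\alpha+d)$ is the second alternative in (4.2), so it is sufficient. If $k=1$, apply Theorem 4.1 to the larger class with parameters $\min(\beta,1)$ and $dL$. ∎

**Remark 4.1.** Any nonempty family of nonempty sets of samples that is closed under supersets can occur as the family of connected covers. Take one response value seen by all samples and, for each set outside the family, one value seen exactly by the samples not in that set. So (3.1) ranges over quite general set systems.

**Remark 4.2.** When (4.2) fails, which requires $d\ge3$, we do not determine the rate in general and do not claim that Theorem 3.2 is sharp. The choices (4.1) use $\alpha$ and $\beta$. Data-driven choices and optimal constants are not treated.

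### 4.2. Examples of stratified sampling

Assume (4.2), and let the weights be indicators.

*Overlapping strata.* Suppose that the strata are intervals and $n_i\asymp N$. Then $k$ is the length of the shortest overlapping chain across the range of $Y$. For $d=1$, $\alpha=2$ and $\beta=1/5$, the exponent $\rho$ equals $2/5$, $4/15$ and $6/25$ for $k=1,2,3$. It decreases to $1/5$ as $k$ grows.

*A supplementary direct sample.* Add a direct sample of size $N^\nu$ to the preceding scheme. It improves the rate exactly when $\nu\alpha/(2\alpha+d)$ exceeds (4.4). In the numerical case with $k=2$, this means $\nu>2/3$. Now suppose instead that there are two or more disjoint strata, as in Wu (2000, Section 2.4). Every connected cover contains the direct sample, so $\rho=\nu\alpha/(2\alpha+d)$. The stratified samples then add nothing to the rate.

*A cut point that jumps.* Take two samples of order $N$, from $\{y<c(x)\}$ and $\{y\ge c(x)\}$. Let $c(x)=c_-$ when the first coordinate of $x$ is below $1/2$, and $c(x)=c_+>c_-$ otherwise. Suppose that $\mu$ charges all three resulting intervals. Since $w_1w_2\equiv0$, Vardi's connectedness condition fails, and $m(x_0)$ is not identifiable off the jump.

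On the jump, the piece $\{y<c_+\}$ from one side and the piece $\{y\ge c_-\}$ from the other form a connected cover with $d_I=d-1$. There

$$\rho=\min\Big\{\frac1{2+(d-1)/\alpha+1/\beta},\ \frac2{2+(d-1)/\alpha+(d+1)/\beta}\Big\}.$$

In Wu's setting a jump changes the optimal kernel. Under (1.1) it can decide whether estimation is possible at all.

## 5. Comparison with Other Estimators

The NPML local polynomial estimator can be inconsistent under (1.1), even when every function is smooth. Let $d=1$, let $\mu$ be uniform on $\{-1,0,1\}$, and let $f\equiv1$, so that $m\equiv0$. Take $w_1=1_{[y\le0]}$, $w_2=1_{[y\ge0]}$ and $n_1=n_2$. Let $a_1=1-\psi$ and $a_2=1+\psi$, where $\psi$ is smooth, $|\psi|\le1/2$ and $\int\psi=0$.

Vardi's estimate of $W_1/W_2$ uses only the responses and tends to one. The reweighted masses of $-1,0,1$ at $x$ are then proportional to $1-\psi(x),\,1,\,1+\psi(x)$. Under the usual bandwidth conditions the estimator therefore converges to $2\psi(x)/3$.

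Linear combinations of separate fits (Wu (2000, Section 5)) do not need a common design. However, each sample used must be a connected cover by itself, so they are available only when $k=1$. The estimator (2.3) is available whenever $m(x_0)$ is identifiable over $\mathcal P$.

## Appendix A

**Proof of Theorem 3.1.** The estimator and $m$ are bounded, and $P(n_i'>n_i)\le e^{-n_i/C}$. We may therefore suppose that exactly $n_i'$ observations are kept from sample $i$. The groups are then independent Poisson processes, and the units are independent.

By C2, C3 and the Cauchy–Schwarz inequality, $W_j(x)=\int w_j(y,x)f(y|x)d\mu(y)$ lies in $[1/C,C]$ inside $\mathcal X_j$. So does the covariate density of the sample. Each unit is thus complete with probability of order

$$\pi=\prod_{j\in I}\min(1,n_j\varepsilon^d/R)^q.$$

Let $F_x$ be the law with density $f(\cdot|x)$, and let $|v(y)|\le1+|y|$. An observation of piece $j$ satisfies

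$$E\Big[\frac{v(Y)}{w_j(Y,x)}\Big|X=x\Big]=c_j(x)F_x(v|S_j),\qquad E\Big[\frac{1+Y^2}{w_j^2(Y,x)}\Big|X=x\Big]\le C,\tag{A.1}$$

where $c_j(x)=F_x(S_j)/W_j(x)\in[1/C,C]$.

The function $x\mapsto F_x(v|S_j)$ is a ratio of bounded members of $\Sigma(\beta,C)$, with denominator at least $\mu(S_j)/L$. It therefore belongs to $\Sigma(\beta,C)$. The interpolation weights are bounded by compactness, and they reproduce its Taylor polynomial at $x_Q$. Hence, given the covariates of a complete unit,

$$E\widehat F_j(v)=\Big\{\prod_{l=1}^qc_j(X_{jl})\Big\}\sum_{l=1}^q\ell_{jl}F_{X_{jl}}(v|S_j)=\Big\{\prod_{l=1}^qc_j(X_{jl})\Big\}\big\{F_{x_Q}(v|S_j)+O(\varepsilon^\beta)\big\},$$

and $E\widehat F_j(v)^2\le C$.

The $\widehat F_j$ are conditionally independent, and $T$ is multilinear. By Lemma 2.1, the conditional means of $B_u$ and $A_u$ are $\gamma_u+O(\varepsilon^\beta)$ and $\gamma_um(x_Q)+O(\varepsilon^\beta)$, where $\gamma_u=\Gamma(F_{x_Q})\prod_{j,l}c_j(X_{jl})\in[1/C,C]$.

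Let $\mathbf b$ contain the scaled Taylor coefficients at $x_0$ of the restriction of $m$ to $\mathcal X_I$. Its first entry is $m(x_0)$, and $m(x_Q)=\mathbf z_u^T\mathbf b+O(h^\alpha)$. For small $h$ we obtain, unconditionally,

$$EB_u\ge\pi/C,\qquad|E(A_u-B_u\mathbf z_u^T\mathbf b)|\le C\pi(h^\alpha+\varepsilon^\beta),\qquad E(A_u^2+B_u^2)\le C\pi.\tag{A.2}$$

The average of $\mathbf z_u\mathbf z_u^T$ over the cells has smallest eigenvalue at least $1/C$. Indeed, it is positive definite for each $K>p$, and it converges to a positive definite integral as $K\to\infty$. Both statements are uniform in the position of $x_0$ in the window.

Let $\mathbf H$ be the matrix in (2.3). There are $\mathcal N/\pi$ units, so (A.2) gives $\lambda_{\min}(E\mathbf H)\ge\mathcal N/C$ and $E\|\mathbf H-E\mathbf H\|^2\le C\mathcal N$. By Chebyshev's inequality, $\|\mathbf H^{-1}\|\le C/\mathcal N$ outside an event of probability at most $C/\mathcal N$. Also by (A.2),

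$$E\Big\|\sum_u\mathbf z_u(A_u-B_u\mathbf z_u^T\mathbf b)\Big\|^2\le C\mathcal N^2(h^{2\alpha}+\varepsilon^{2\beta})+C\mathcal N.$$

Outside the exceptional event, $\widehat{\mathbf b}-\mathbf b$ is $\mathbf H^{-1}$ times this sum. On that event the loss is bounded because of the truncation. The theorem follows. ∎

## Appendix B

### B.1. Two lemmas

Let $\mathcal D$ be the family of deficient sets. Let $e_\sigma$, $\sigma\in\mathcal D$, be the unit vectors of $R^{\mathcal D}$.

**Lemma B.1.** *There are a density $f_0$ with values in $[L^{-1/2},L^{1/2}]$ and bounded functions $v_\sigma$, $\sigma\in\mathcal D$, such that $\mathrm{cov}_{f_0}(Y,v_\sigma(Y))=1$ and $v_\sigma$ is a.e. constant on $S_j$ for each $j\in\sigma$.*

**Proof.** For $\sigma\ne\emptyset$, let $U_\sigma$ be the union of the $S_j$ over one component of the graph on $\sigma$. Since $\sigma$ is deficient, $0<\mu(U_\sigma)<1$. The indicator of $U_\sigma$ is a.e. constant on each $S_j$, $j\in\sigma$. For $\sigma=\emptyset$, take any set with $0<\mu(U_\sigma)<1$.

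For $U=U_\sigma$, consider the quadratic form

$$g\mapsto\int_Uyg\,d\mu\int_{U^c}g\,d\mu-\int_Ug\,d\mu\int_{U^c}yg\,d\mu$$

on $L^\infty(\mu)$. At a density $g$ it equals $\mathrm{cov}_g(Y,1_U(Y))$. The sets $U$ and $U^c$ have subsets of positive measure lying in disjoint intervals, and the form is nonzero at the indicator of their union. Its zero set is therefore closed and nowhere dense.

Choose $g$ close to the constant one and outside these finitely many zero sets, and normalize it to obtain $f_0$. Put $v_\sigma=1_{U_\sigma}/\mathrm{cov}_{f_0}(Y,1_{U_\sigma}(Y))$. ∎

For $t\in R^{\mathcal D}$, let $f_t$ be the density proportional to $f_0\exp(\sum_\sigma t_\sigma v_\sigma)$, and put $M(t)=\int y(f_t-f_0)d\mu$. For every integer $D\ge2$, Taylor's theorem gives

$$M(t)=\sum_\sigma t_\sigma+\sum_{l=2}^DM_l(t,\ldots,t)+O(\|t\|^{D+1})\tag{B.1}$$

near zero, with $l$-linear forms $M_l$. By Lemma B.1, each active piece has a smooth positive function $\chi_j$ with $\chi_j(0)=1$ and

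$$\chi_j(t)f_t(y)=f_0(y)\exp\Big\{\sum_{\sigma\not\ni j}t_\sigma v_\sigma(y)\Big\}\quad\text{for a.e. }y\in S_j.\tag{B.2}$$

Let $\dot f=\partial f_t/\partial t_\emptyset$ at $t=0$. It is bounded, with $\int\dot f\,d\mu=0$ and $\int y\dot f\,d\mu=1$.

**Lemma B.2.** *Let $\emptyset\ne\mathcal D_0\subset\mathcal D$, let $\mathcal J$ be a set of pieces, and let $0<\zeta<1$ and $b>0$. There are laws $\Pi_\vartheta$, $|\vartheta|\le b$, measurable in $\vartheta$, for a pair $(\xi,t)\in[1-\zeta,1+\zeta]^{\mathcal J}\times R^{\mathcal D}$, with the following properties.*

(i) *The vector $t$ is bounded uniformly in $\vartheta$, vanishes outside $\mathcal D_0$, and satisfies $\sum_\sigma t_\sigma=\vartheta$.*

(ii) *The vector $\xi$ is uniformly distributed.*

(iii) *Let $\kappa$ be a multi-index on $\mathcal J$ with $|\kappa|\le D$ whose support is contained in some member of $\mathcal D_0$. Let $P$ be a polynomial of degree at most $D$ in those $t_\sigma$ with $\sigma\not\supset\mathrm{supp}\,\kappa$. Then $E[\xi^\kappa P(t)]$ does not depend on $\vartheta$.*

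**Proof.** By rescaling $t$, it suffices to treat one small $b$. Let $\mathcal H$ be the space of vectors supported on $\mathcal D_0$ whose coordinates sum to zero. Let $Z$ be uniform on its unit ball, let $\xi$ be uniform and independent of $Z$, and write $E^0$ for this law.

The polynomials on $\mathcal H$ of degree at most $D$ form a finite-dimensional inner product space under $E^0$. So for each $z\in\mathcal H$ there is such a polynomial $T_z$ satisfying

$$E^0[T_z(Z)P(Z)]=E^0P(Z+z)-E^0P(Z)$$

for all $P$ in this space. It depends continuously on $z$, and we have $T_0=0$ and $E^0T_z(Z)=0$.

For each $\kappa$ as in (iii), choose $\sigma(\kappa)\in\mathcal D_0$ containing its support. The monomials $\xi^\kappa$ are linearly independent. Hence there are polynomials $Q_\kappa$ such that $E^0[Q_\kappa(\xi)\xi^{\kappa'}]=1_{[\kappa=\kappa']}E^0\xi^\kappa$ for all such $\kappa,\kappa'$.

Fix $\sigma_0\in\mathcal D_0$. Reweight the law of $(\xi,Z)$ by

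$$1+\sum_\kappa Q_\kappa(\xi)\,T_{\vartheta(e_{\sigma(\kappa)}-e_{\sigma_0})}(Z),$$

and put $t=Z+\vartheta e_{\sigma_0}$. The weight is positive for small $|\vartheta|$ and integrates to one over $Z$. This proves (i) and (ii). For (iii),

$$E[\xi^\kappa P(t)]=E^0\xi^\kappa\cdot E^0P(Z+\vartheta e_{\sigma(\kappa)})=E^0\xi^\kappa\cdot E^0P(Z),$$

because $P$ does not involve $t_{\sigma(\kappa)}$. ∎

### B.2. Proof of Theorem 3.2

Fix a smooth $\phi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Then $\phi(0)=1$. We always take $h$ so small that $\phi((x-x_0)/h)$ vanishes on the inactive boxes.

For (a), the set $\sigma$ of all active pieces is deficient. Put $t(x)=\tau\phi((x-x_0)/h)e_\sigma$ and $f(\cdot|x)=f_{t(x)}$. Let $a_j=\chi_j(t(x))$ on each active box, and $a_j=1$ elsewhere. For fixed $h$ and small $\tau$, this is a member of $\mathcal P$. By (B.2) the $g_i$ do not depend on $\tau$, whereas $m(x_0)$ does by (B.1).

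We prove (b) in five steps.

**Step 1. Scales and deficient sets.** Put

$$r=N^{-\rho},\quad h=r^{1/\alpha},\quad\varepsilon=r^{1/\beta}\le h,\quad\lambda_j=N^{\nu_j}\varepsilon^d,\quad V_\Lambda=r^2(h/\varepsilon)^{d_\Lambda},$$

where $\Lambda$ is any set of active pieces. By (3.1), every connected cover $I$ satisfies

$$V_I\min_{\emptyset\ne J\subset I}\prod_{j\in J}\lambda_j\le1.\tag{B.3}$$

Call an active piece *sparse* if $\lambda_j<1$. Call $\Lambda$ *light* if $V_\Lambda\le1$, and *heavy* otherwise. Define

$$G_\Lambda=\begin{cases}\{j\in\Lambda:V_\Lambda\lambda_j>1\},&\Lambda\text{ light},\\ \{j\in\Lambda:\lambda_j\ge1\},&\Lambda\text{ heavy}.\end{cases}$$

In both cases $V_\Lambda\prod_{j\in J}\lambda_j>1$ for every nonempty $J\subset G_\Lambda$. Since $V_{G_\Lambda}\ge V_\Lambda$, (B.3) shows that $G_\Lambda$ is deficient.

Each sparse $\lambda_j$ is a negative power of $N$. Fix $D$ so large that $Nr^{2D+2}\to0$ and $N\lambda_j^D\to0$ for all sparse $j$. Let $\delta=\eta r$, where $\eta\in(0,1]$ is chosen last. The constants below do not depend on $\eta$.

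**Step 2. The priors.** For $c\in Z^d$, put $\phi_c(x)=\phi((x-x_0)/h)\,\phi(x/\varepsilon-c)$. A *word* is a sequence $\omega=(c_1,\ldots,c_l)$ of length $1\le|\omega|\le D$ for which $\phi_\omega=\phi_{c_1}\cdots\phi_{c_l}$ is not identically zero. It is *present* at $x$ if $\phi_\omega(x)>0$. At most $D_*=\sum_{l=1}^D2^{dl}$ words are present at any point. Fix $\zeta$ so that $(1\pm\zeta)^{D_*}\in[L^{-1/2},L^{1/2}]$.

Let $\Lambda(\omega)$ be the set of pieces whose box meets $\{\phi_\omega>0\}$. Write $G(\omega)=G_{\Lambda(\omega)}$, and call $\omega$ light or heavy according to $\Lambda(\omega)$. If $\Lambda(\omega)=\Lambda\ne\emptyset$, the support of $\phi_\omega$ lies within $h$ of $x_0$ and within $2\varepsilon$ of $\mathcal X_\Lambda$ in the maximum norm. Therefore, for every $\Lambda$,

$$r^2\,\#\{\omega:\Lambda(\omega)=\Lambda\}\le CV_\Lambda.\tag{B.4}$$

For $\theta\in\{0,1\}$, we draw pairs $(\xi_\omega,t_\omega)$ in order of increasing length. Put $\vartheta_\omega=\theta$ if $|\omega|=1$. For longer words put

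$$\vartheta_\omega=-\sum_{l\ge2}\ \sum_{\omega=\omega_1\cdots\omega_l}M_l(t_{\omega_1},\ldots,t_{\omega_l}),\tag{B.5}$$

where the inner sum is over all ways of cutting $\omega$ into $l$ consecutive nonempty words. Given the shorter words, those of one length are drawn independently as follows.

- If $\omega$ is light, set $t_\omega=\vartheta_\omega e_{G(\omega)}$.
- If $\omega$ is heavy, draw $(\xi_\omega,t_\omega)$ from the law $\Pi_{\vartheta_\omega}$ of Lemma B.2. Here $\mathcal J$ is the set of sparse pieces and $\mathcal D_0=\{\sigma\in\mathcal D:\sigma\supset G(\omega)\}$.

All multipliers $\xi_{\omega,j}$ not specified above equal one. By induction on length, the $\vartheta_\omega$ and $t_\omega$ are bounded by constants. At each length we use the same bound $b$ in Lemma B.2 for both values of $\theta$. By property (ii), the joint law of all the multipliers does not depend on $\theta$.

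Set $t(x)=\sum_\omega\delta^{|\omega|}\phi_\omega(x)t_\omega$ and substitute it in (B.1). By property (i) and (B.5), the terms of each word of length $2,\ldots,D$ cancel. Hence

$$\Delta(x):=\theta\delta\,\phi((x-x_0)/h)-M(t(x))=O(\delta^{D+1}).\tag{B.6}$$

Define

$$f(y|x)=f_{t(x)}(y)+\Delta(x)\dot f(y),\qquad a_j(x)=\chi_j(t(x))\prod_{\omega\text{ present at }x}\xi_{\omega,j}.$$

The second formula is used on each active box $\mathcal X_j$, and the design factors equal one elsewhere. Then $f(\cdot|x)$ integrates to one, and

$$m(x)=\int yf_0\,d\mu+\theta\delta\,\phi((x-x_0)/h).\tag{B.7}$$

The $x$-derivatives of $f(y|x)-f_0(y)$ of order $l\le\lceil\beta\rceil$ are $O(\delta\varepsilon^{-l})$, uniformly in $y$. Since $\delta=\eta\varepsilon^\beta=\eta h^\alpha$, we get $f(y|\cdot)\in\Sigma(\beta,C\eta)$ and $m\in\Sigma(\alpha,C\eta)$. The bounds on $f$ and $a_j$ follow from the choices of $f_0$ and $\zeta$. For small $\eta$, both priors are therefore supported on $\mathcal P$.

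**Step 3. Two reductions.** Replace the data by independent Poisson processes on the pieces, with intensities $C_1n_ja_jw_jf$. Choose $C_1$ so that $C_1W_i\ge2$ throughout $\mathcal P$. With probability $1-o(1)$, uniformly over $\mathcal P$, the pieces of sample $i$ contain at least $n_i$ points. These are independent draws from $g_i$. So the original data can be simulated from the Poisson data, up to $o(1)$ in total variation.

Next replace the intensity of each active piece by $C_1n_jw_jf_0\Phi_j$, where

$$\Phi_j(y,x)=\prod_{\substack{\omega\text{ heavy}\\ \text{present at }x}}\xi_{\omega,j}\exp\Big\{\delta^{|\omega|}\phi_\omega(x)\sum_{\sigma\not\ni j}t_{\omega,\sigma}v_\sigma(y)\Big\}.\tag{B.8}$$

By (B.2), this omits only the term $\Delta\dot f$ and the factors of the light words.

The Kullback–Leibler divergence between Poisson processes with intensities $g$ and $g'$ is at most $\int(g-g')^2/g'$. By (B.6), the first omission contributes $O(N\delta^{2D+2})=o(1)$ to this integral.

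A light word with $\Lambda(\omega)=\Lambda$ affects only the pieces $j\in\Lambda\setminus G_\Lambda$. It changes their intensities by a factor $1+O(\delta)$ on a set of volume $O(\varepsilon^d)$. By (B.4) and the bounded overlap of words, the light words contribute at most

$$C\eta^2\sum_{\Lambda\text{ light}}\ \sum_{j\in\Lambda\setminus G_\Lambda}V_\Lambda\lambda_j\le C\eta^2.$$

These bounds hold for every draw from the prior. By Pinsker's inequality and convexity, the replacement changes each mixture by at most $C\eta+o(1)$ in total variation.

If $j$ is active and not sparse, then $j\in G(\omega)$ for every heavy word present on $\mathcal X_j$. Hence $\Phi_j=1$ there. Inactive pieces are also unaffected by the prior. So only the sparse pieces remain.

**Step 4. Clusters.** Generate each sparse piece from a homogeneous Poisson process of rate $C_2n_j$ on $\mathcal X_j$. Put $\pi_j=(C_1/C_2)w_jf_0$. A point at $x$ receives a mark $y$ with density $\pi_j\Phi_j$, and is left blank with the remaining probability $1-\int\pi_j\Phi_jd\mu$. By C2 we can choose $C_2$ so that this probability is at least $1/2$. Revealing the blank points can only increase the total variation distance. The law of the locations does not depend on the prior, and we condition on them.

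Join two locations, of any sparse pieces, if they are within $2\varepsilon$ in the maximum norm. Call the components *clusters*. Words present in different clusters share no letter, so their variables are independent by construction. Under each mixture, the marks of different clusters are therefore independent.

The expected number of connected sets of $D+1$ locations is at most $CN\max_j\lambda_j^D=o(1)$, the maximum being over sparse pieces. We may thus suppose that every cluster has at most $D$ points.

Let $p_\theta$ be the joint density of the marks in a cluster. The reference measure at each point is $\pi_jd\mu$ plus a unit mass at the blank. It has bounded total mass, and $p_\theta\ge1/C$. Expanding the blank factors writes $p_\theta$ as a bounded signed mixture of the quantities

$$E_\theta\prod_l\Phi_{j_l}(y_l,x_l),\tag{B.9}$$

with products over subsets of the cluster. The mixing weights do not depend on $\theta$.

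The exponentials in (B.8) are $1+O(\delta)$, and the law of the multipliers does not depend on $\theta$. So $|p_1-p_0|\le C\delta$ for every cluster.

Call a cluster *revealing* if there is a heavy word $\omega$ such that $G(\omega)$, together with the pieces of the cluster's points at which $\omega$ is present, is a connected cover. We claim that

$$|p_1-p_0|\le C\delta^{D+1}\quad\text{for a cluster that is not revealing.}\tag{B.10}$$

To prove this, group the factors of (B.9) by word. The factor of $\omega$ has the form $\xi_\omega^\kappa\exp\{\ell(t_\omega)\}$. Here $\kappa$ counts, piece by piece, the points in the product at which $\omega$ is present. The linear form $\ell$ has nonrandom coefficients of order $\delta$, and involves only coordinates with $\sigma\not\supset\mathrm{supp}\,\kappa$. Because the cluster is not revealing, $G(\omega)\cup\mathrm{supp}\,\kappa$ is deficient. It therefore belongs to the family $\mathcal D_0$ used for $\omega$.

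Replace each exponential by its Taylor polynomial of degree $D$. The number of words involved is bounded, so the total error is $O(\delta^{D+1})$. Now integrate out the words from the longest to the shortest. By Lemma B.2(iii), the conditional expectation of each factor is a constant that does not depend on $\vartheta_\omega$. The result does not depend on $\theta$, which proves (B.10).

**Step 5. Counting revealing clusters.** All points at which a given word is present lie in one cluster. So the number of revealing clusters is at most the number of pairs $(\omega,J)$ such that

- $\omega$ is heavy, and $J$ is a set of sparse pieces of $\Lambda(\omega)$;
- $I=G(\omega)\cup J$ is a connected cover; and
- every piece of $J$ has a point in $\{\phi_\omega>0\}$.

The last event has probability at most $C\prod_{j\in J}\lambda_j$. The set $J$ is nonempty, and it consists exactly of the members of $I$ with $\lambda_j<1$. So it attains the minimum in (B.3). Since $V_{\Lambda(\omega)}\le V_I$, we obtain $V_{\Lambda(\omega)}\prod_{j\in J}\lambda_j\le1$. By (B.4), the expected number of revealing clusters is at most $Cr^{-2}$.

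Given the locations, the Kullback–Leibler divergence between the two mixtures is a sum over clusters. Each term is at most $\int(p_1-p_0)^2/p_0$. On the event that no cluster exceeds $D$ points, the expectation of this sum is at most

$$C\delta^2r^{-2}+CN\delta^{2D+2}=C\eta^2+o(1).$$

Combining this with Pinsker's inequality and Step 3, the two mixtures for the original data are within $C\eta+o(1)$ in total variation. This is below $1/2$ for a small fixed $\eta$ and all large $N$.

By (B.7), the values of $m(x_0)$ under the two priors differ by $\delta$. Every estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one of the priors. Hence $\mathcal R_N\ge\eta^2N^{-2\rho}/16$. ∎
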